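# The Exact Cost of Unignorably Large Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Size-adjusted $Z$-estimation tolerates arbitrary cluster sizes and within-cluster dependence, but can lose precision when the observations are in fact i.i.d. This paper determines how much of that loss every valid procedure must bear. For bounded scores, it derives the exact asymptotic power envelope for testing a common cluster-level zero against a local i.i.d. alternative, uniformly over all cluster-size arrays. Robustness is asymptotically free if and only if, for every $x$ above an explicit constant, clusters larger than $x\sqrt N$ hold a vanishing share of the $N$ observations. For a one-sided 5% test of a median, the cut-off is $N_g^2/N\approx0.235$. Under Zipf cluster sizes, the shortest valid equal-tailed interval uses exactly half of the sample in distribution and quantile regression, and the fraction $(r-2)/(2r-2)$ in expectile regression with $r>2$ moments. These fractions are established for bounded regressors, at i.i.d. laws for which the regression score is the likelihood score. They are attained by an interval that is never longer than the size-adjusted one.

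## 1 Introduction

Cluster-robust inference insures against unknown within-cluster dependence. Let $G$ be the number of clusters, $N_g$ their sizes and $N$ the sample size. Conventional Gaussian theory imposes $\max_gN_g^2/N\to0$ (Hansen and Lee, 2019), a condition that is often implausible in applications (Chiang, Sasaki and Wang, 2025). Yomakou, Taamouti and Tsyawo (2026), henceforth YTT, addresses this Unignorably Large Cluster (ULC) problem for $Z$-estimators. It uses the size-adjusted cluster-robust (SACR) weights of Chiang, Sasaki and Wang (2025), which give every cluster the same total weight.

YTT assumes that all cluster-level scores have a common zero. Other weights, and nonlinear procedures, therefore target the same parameter. YTT observes that SACR and observation weighting cannot be ranked in general, but gives no efficiency bound. The gap is widest in its ULC simulation array, whose sizes follow Zipf's law. If the observations happen to be i.i.d., SACR there has variance of order $1/G$, against order $1/(G\log G)$ for the conventional estimator.

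This paper determines how much of the gap can be recovered while keeping validity under unrestricted dependence. Precision is always measured at an i.i.d. law, and there are three results.

1. **The power envelope.** For bounded scores, Theorem 3.1 gives the best attainable local power, up to $o(1)$, for every cluster-size array. The envelope is in general non-Gaussian.
2. **The critical cluster size.** For the same tests, Theorem 3.2 replaces $\max_gN_g^2/N\to0$ by a necessary and sufficient condition for zero loss. The critical size is a positive, explicit multiple of $\sqrt N$.
3. **The usable sample under Zipf's law.** In any regular parametric model for the marginal law, valid equal-tailed intervals use at most half of the Fisher information (Theorem 3.3). At likelihood benchmarks with bounded regressors, one half is attained in Distribution Regression (DR) and Quantile Regression (QR). In Expectile Regression (ER) with $r$ moments, the exact fraction is $(r-2)/(2r-2)$ (Theorem 3.4 and Proposition 4.1). The fraction used by SACR tends to zero.

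The closest bounds that apply to all procedures are in Kojevnikov and Song (2023). That paper rules out consistent discrimination of the mean from one cluster, and consistent variance estimation when a cluster keeps a positive sample share. Neither result restricts the Zipf array, whose largest share vanishes. Chiang, Sasaki and Wang (2025) characterises normality of one particular statistic. The exponent $(r-2)/(2r-2)$ appears in sufficient conditions on the largest cluster in Hansen and Lee (2019, equation (10)) and Djogbenou, MacKinnon and Nielsen (2019). Here it is an efficiency bound. Without clusters, valid inference on a mean can be first-order efficient (Romano and Wolf, 2000; Ming et al., 2026; Ramdas and Martinez-Taboada, 2026). Theorem 3.2 locates the cluster size at which this ends for bounded scores.

Several ingredients have antecedents. Moving a mean through a rare event is the device of Bahadur and Savage (1956). Clipped likelihood ratios and least favourable pairs come from Huber (1965), with a local version in Rieder (1978). There, single observations are contaminated at a prescribed rate, whereas here whole clusters are contaminated and the rate is optimised. The duality in Assumption 2 is related to that in Larsson, Ramdas and Ruf (2025). Capping weights resembles the partial weighting of Cochran (1954), and one-step estimation is classical (van der Vaart, 1998, Section 5.7).

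Section 2 formulates the problem, Section 3 develops the general bounds, and Section 4 treats DR, QR and ER. Section 5 concludes. All proofs are in the Supplementary Appendix.

**Notation:** Cluster $g$ consists of $\mathbf W_g=\{W_i:i\in\mathcal G_g\}$, and $\bar\psi_g(\theta)=N_g^{-1}\sum_{i\in\mathcal G_g}\psi(W_i;\theta)$. For a law $P$, $Pf=\int f\,dP$. The standard normal distribution function, density and $q$-quantile are $\Phi$, $\phi$ and $z_q$. The level $\alpha\in(0,1/2)$ is fixed, so $z_\alpha<0$. Constants $C$ may change between lines, and suprema are assumed measurable.

## 2 The Cost of Cluster Robustness

### 2.1 The testing problem

**Assumption 1 (Sampling).** The cluster sizes are deterministic, and $\mathbf W_1,\dots,\mathbf W_G$ are independent.

Let $\mathcal P$ be a set of laws for one observation. The null hypothesis comprises all joint laws that satisfy Assumption 1 and

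$$
\frac1{N_g}\sum_{i\in\mathcal G_g}\operatorname{Law}(W_i)\in\mathcal P,\qquad g=1,\dots,G.
$$

For $\mathcal P=\{P:P\psi(\cdot;\theta_1)=0\}$, this says that $\theta_1$ is a common cluster-level zero in the sense of YTT.

The alternative is i.i.d. sampling from a law $Q$. Let $\Pi^*$ be the supremum of the power at $Q^{\otimes N}$ over all possibly randomised tests of size at most $\alpha$. The tests may depend on $Q$, so $\Pi^*$ is a power envelope.

### 2.2 Two ways of imitating the alternative

A null law can imitate $Q$ by perturbing every observation slightly. The evidence against this perturbation grows with cluster size. It can instead replace a whole cluster, with small probability $\pi$, by one of a very different kind. The chance of revealing this replacement is at most $\pi$, whatever the size. The envelope balances the two devices.

**Running Example (Median).** Take sign scores and clusters of common size $x\sqrt N$. With probability $\pi$, let all signs in a cluster be $-1$. Otherwise, let them be i.i.d. with mean $\pi/(1-\pi)$. Every sign then has mean zero. Put $\Lambda=G\pi$. With probability about $e^{-\Lambda}$ no replacement occurs, and the data are i.i.d. with standardised mean about $x\Lambda$. A fully efficient test therefore has size at least about

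$$
e^{-\Lambda}\Phi(z_\alpha+x\Lambda).
$$

This exceeds $\alpha$ for some $\Lambda>0$ exactly when $x>\alpha/\phi(z_\alpha)$. Theorem 3.2 confirms this heuristic threshold and shows that no other dependence structure lowers it.

## 3 Efficiency Theory under Unignorably Large Clusters

### 3.1 The power envelope

The next assumption describes a perturbation $f_t$ and a replacement probability $\pi_t$. Proposition 3.1 constructs both.

**Assumption 2 (Least favourable family).** There are $\eta\le1/4$ and, for each $t>0$, a function $f_t$ and a number $\pi_t$ such that:

- (a) $Qf_t=0$, $f_t\ge-t$, $|f_t|\le\eta$ and $0\le\pi_t\le\eta$;
- (b) $Pf_t\le-Qf_t^2-t\pi_t$ for every $P\in\mathcal P$;
- (c) some $P_t\in\mathcal P$ satisfies $dP_t\ge(1-\pi_t-f_t)\,dQ$;
- (d) $\pi_t$ and $Qf_t^2$ are continuous in $t$.

For $\kappa>0$, define

$$
\Lambda(\kappa)=\sum_g\pi_{\kappa/N_g},\qquad v(\kappa)^2=\sum_gN_g\,Qf_{\kappa/N_g}^2,
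$$

and let

$$
\mathcal B(\Lambda,v)=\Phi\Big(\Phi^{-1}\big(\min\{\alpha e^\Lambda,1\}\big)+v\Big).
$$

**Theorem 3.1 (Power envelope).** For every $\epsilon>0$ there are $\eta_0>0$ and a compact interval $J\subset(0,\infty)$, depending only on $(\alpha,\epsilon)$, with the following property. If Assumption 2 holds with $\eta\le\eta_0$, then for every $G$ and all cluster sizes,

$$
\min_{\kappa\in J}\mathcal B\big(\Lambda(\kappa),v(\kappa)\big)-\epsilon\ \le\ \Pi^*\ \le\ \inf_{\kappa>0}\mathcal B\big(\Lambda(\kappa),v(\kappa)\big)+\epsilon .
$$

In particular, $\Pi^*=\inf_\kappa\mathcal B(\Lambda(\kappa),v(\kappa))+o(1)$ as $\eta\to0$, uniformly over arrays.

The attaining test adds the cluster sums of $f_{\kappa/N_g}$. It declines to reject if one cluster sum is large, or if their squares disagree with the variance under $Q$. The least favourable null laws have conditionally i.i.d. clusters in which every observation has its law in $\mathcal P$. Assuming exchangeability or observation-level exogeneity therefore does not raise the envelope.

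**Proposition 3.1 (Construction).** Assumption 2 holds in each of the following cases, provided $\eta\le1/4$.

(a) *Known marginal law.* Let $\mathcal P=\{P\}$, with $dP/dQ=1-u$ and $|u|\le\eta/2$. Let $c_t$ solve $Q(u-c_t)_+=t$. Take

$$
f_t=(u-c_t)_+-t,\qquad \pi_t=Q(c_t-u)_+ .
$$

(b) *Common zero.* Let $\mathcal P=\{P:P\psi=0\}$, where the vector $\psi=\psi(\cdot;\theta_1)$ has compact range and nonsingular covariance $\Sigma$ under $Q$. Put

$$
d=\Sigma^{-1/2}Q\psi,\qquad \xi=\Sigma^{-1/2}(\psi-Q\psi),\qquad B=\sup_w\|\xi(w)\|,\qquad\eta=B\|d\|.
$$

Let $\lambda_t$ be the Euclidean projection of $d$ on $\{\lambda:\inf_w\lambda'\xi(w)\ge-t\}$. Take

$$
f_t=\lambda_t'\xi,\qquad \pi_t=\lambda_t'(d-\lambda_t)/t .
$$

**Running Example (continued: capped weights).** For a scalar score with $d>0$, put $b=\sup(-\xi)$ and $k=\kappa/(bd)$. Then $\lambda_t=\min\{d,t/b\}$, so

$$
\Lambda=\frac db\sum_g\Big(1-\frac k{N_g}\Big)_+,\qquad v^2=d^2\sum_g\min\Big\{N_g,\frac{k^2}{N_g}\Big\}.
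$$

The test weights $\bar\psi_g$ by $\min\{N_g,k\}$. SACR and observation weighting are the two ends of this family.

For the median, $b\to1$. With common size $N_g\sim x\sqrt N$ and $\sqrt Nd\to h$,

$$
\Pi^*\to\min_{0\le y\le1}\mathcal B\big((1-y)h/x,\;yh\big).
$$

Take $\alpha=0.05$ and an alternative with power $0.80$ under known independence. The envelope is $0.80$ for $x^2\le0.235$, about $0.56$ for $x^2=1$, and about $0.11$ for $x^2=10$.

### 3.2 The critical cluster size

Consider a sequence of problems as in Proposition 3.1(b), with $N\to\infty$, $B$ bounded, and

$$
\sqrt N\|d\|\to h\in(0,\infty),\qquad \sup_w\frac{-d'\xi(w)}{\|d\|}\to b .\tag{3.1}
$$

Boundedness of $B$ implies $b>0$. Under known independence, that is, with singleton clusters, the limiting envelope is $\Phi(z_\alpha+h)$. Define the sample share

$$
\vartheta_G(x)=\frac1N\sum_gN_g\,1\{N_g\le x\sqrt N\}.
$$

**Theorem 3.2 (Critical cluster size).** Along such a sequence, the following hold.

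(a) $\Pi^*\to\Phi(z_\alpha+h)$ if and only if $\vartheta_G(x)\to1$ for every

$$
x>x^*:=\frac{\alpha}{b\,\phi(z_\alpha)} .
$$

(b) If $\vartheta_G(x)\to\vartheta$ for every $x>0$, then $\Pi^*\to\Phi(z_\alpha+h\sqrt\vartheta)$.

The constant $x^*$ does not depend on $h$. For a median, $(x^*)^2$ is about $0.235$ at $\alpha=0.05$ and $0.183$ at $\alpha=0.025$.

The condition $\max_gN_g^2/N\to0$ is thus stronger than optimal testing requires in two respects. All clusters may have size $x^*\sqrt N$, and larger clusters are harmless if they jointly hold a vanishing share. The relevant diagnostic is that share, rather than the maximum size.

### 3.3 Confidence intervals under Zipf's law

The remaining results allow nuisance parameters and unbounded scores. They concern the ULC array of YTT (Section 5.1, $\beta=1$), which in decreasing order is

$$
N_g=\lceil G/(g-1/2)\rceil,\qquad N\sim G\log G .\tag{3.2}
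$$

For this array, $\vartheta_G(x)\to1/2$ for every $x>0$.

Fix a vector $a\ne0$, and allow the true parameter $\theta_o$ to vary with $G$. An interval $[L,U]$ is *valid* along a sequence of laws if

$$
\limsup\mathbb P[L>a'\theta_o]\le\alpha/2\qquad\text{and}\qquad\limsup\mathbb P[U<a'\theta_o]\le\alpha/2 .
$$

It *achieves length $\ell$ at $Q$* if $Q^{\otimes N}[\sqrt N(U-L)\le\ell+\epsilon]\to1$ for every $\epsilon>0$.

**Theorem 3.3 (Information bound).** Let the sizes be (3.2). Let $\{P_\theta\}$ be differentiable in quadratic mean at an interior point $\theta_*$, with nonsingular information $\mathcal I$. Put $Q=P_{\theta_*}$ and $\sigma^2=a'\mathcal I^{-1}a$. Suppose an interval is valid along every sequence that satisfies Assumption 1, has $\theta_o\to\theta_*$, and gives every observation the law $P_{\theta_o}$. If it achieves length $\ell$ at $Q$, then

$$
\ell\ge\sqrt2\cdot2z_{1-\alpha/2}\,\sigma .
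$$

Under known independence, the efficient length is $2z_{1-\alpha/2}\sigma$. At least half of the information is therefore lost, even with a fully specified marginal model.

For attainment, fix a moment order $r\in(2,\infty]$ and put

$$
\gamma_r=\frac{r-2}{2r-2},\qquad\gamma_\infty=\frac12,\qquad K=\max\{1,\;G^{\gamma_r}/\log^4G\}.
$$

For $k\in\{1,K\}$, let

$$
w_{gk}=\min\{N_g,k\},\qquad n_k=\sum_gw_{gk},\qquad\Psi_k(\theta)=\sum_gw_{gk}\bar\psi_g(\theta).
$$

The SACR estimator $\widehat\theta$ is an approximate root of $\Psi_1$. The next assumption is a quantitative counterpart of the conditions for YTT's Theorem 3.2.

**Assumption 3 (Score regularity).** There is $C<\infty$ such that the following hold for all large $G$, all $g$ and $i$, and all $\theta$ in the ball $\mathcal N$ of radius $1/C$ about $\theta_o$.

- (a) $\mathbb E\bar\psi_g(\theta_o)=0$, and $F_i=\sup_{\theta\in\mathcal N}\|\psi(W_i;\theta)\|$ has $L^r$ norm at most $C$.
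- (b) For every $u>0$, $\ \mathbb E\sup_{\theta'\in\mathcal N,\,\|\theta'-\theta\|\le u}\|\psi(W_i;\theta')-\psi(W_i;\theta)\|^2\le Cu$.
- (c) $\|\mathbb E\bar\psi_g(\theta)-D_g(\theta-\theta_o)\|\le C\|\theta-\theta_o\|^2$ for matrices with $\|D_g\|\le C$. For $k\in\{1,K\}$, the matrix $H_k=n_k^{-1}\sum_gw_{gk}D_g$ satisfies $\|H_k^{-1}\|\le C$.
- (d) $\lambda_{\min}(\mathbb V[\Psi_1(\theta_o)])\ge G/C$, $\ \widehat\theta-\theta_o=o_p(1)$ and $\Psi_1(\widehat\theta)=o_p(\sqrt G)$.

Let $\widehat H_k$ have $j$th column $G^{1/8}\{\Psi_k(\widehat\theta+G^{-1/8}e_j)-\Psi_k(\widehat\theta)\}/n_k$. Put

$$
\widehat c_k=(\widehat H_k^{-1})'a,\qquad \widehat S_k=\sum_gw_{gk}^2\,\bar\psi_g(\widehat\theta)\bar\psi_g(\widehat\theta)' .
$$

The SACR standard error is $\widehat s=(\widehat c_1'\widehat S_1\widehat c_1)^{1/2}/G$. The capped one-step estimator and its standard error are

$$
\widetilde\theta=\widehat\theta-\frac{\widehat H_K^{-1}\Psi_K(\widehat\theta)}{n_K},\qquad
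\widetilde s^{\,2}=\frac{\widehat c_K'\widehat S_K\widehat c_K+(G+\operatorname{tr}\widehat S_K/\log G)\|\widehat c_K\|^2}{n_K^2}.
$$

Finally, let $\omega=\min\{1,\widetilde s^{\,2}/\widehat s^{\,2}\}$, with $\omega=1$ if $\widehat H_K$ is singular, and set

$$
\theta^\dagger=\omega\widehat\theta+(1-\omega)\widetilde\theta,\qquad s^\dagger=\omega\widehat s+(1-\omega)\widetilde s .
$$

**Theorem 3.4 (Attainment).** Let the sizes be (3.2), and consider the interval $a'\theta^\dagger\pm z_{1-\alpha/2}s^\dagger$.

(a) It is never longer than the SACR interval: $s^\dagger\le\widehat s$.

(b) It is valid along every sequence satisfying Assumptions 1 and 3.

(c) Suppose such a sequence is i.i.d. from a fixed law, with Jacobian $H$ and score covariance $\Omega$. Then

$$
N(s^\dagger)^2\xrightarrow{p}\frac{a'H^{-1}\Omega(H^{-1})'a}{\gamma_r},\qquad\text{whereas}\qquad N\widehat s^{\,2}\xrightarrow{p}\infty .
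$$

**Remark 3.1 (Speed of convergence).** The Zipf limits are approached at a logarithmic rate. The cap $K$ is chosen for the asymptotic argument and is not calibrated to small samples.

## 4 Model-Specific Verification

Fix an outcome threshold $y$ or an index $\tau\in(0,1)$. Let $X$ have a fixed, compactly supported law with $\mathbb EXX'$ positive definite. In each model below, $P_\theta$ is chosen so that YTT's score is its likelihood score.

### 4.1 Distribution and quantile regression

For DR, the observation is $(1\{Y\le y\},X)$ and $P_\theta$ is the logit model. The score is

$$
\psi=X\big(1\{Y\le y\}-(1+e^{-X'\theta})^{-1}\big).
$$

For QR, $Y=X'\theta+\varepsilon$, where $\varepsilon$ is independent of $X$ and has density proportional to $\exp\{-e(\tau-1\{e<0\})\}$. The score is

$$
\psi=X(\tau-1\{Y\le X'\theta\}).
$$

Both scores have compact range, so Proposition 3.1(b) covers them. In Assumption 3, take $r=\infty$.

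### 4.2 Expectile regression

For ER, the error density is instead proportional to $\exp\{-|\tau-1\{e<0\}|\,e^2/2\}$, and

$$
\psi=X(Y-X'\theta)\,|\tau-1\{Y<X'\theta\}| .
$$

Take any $r\in(2,\infty)$. The case $\tau=1/2$ is least squares with a Gaussian benchmark.

**Proposition 4.1 (Exact optimal length).** Let the sizes be (3.2). In each of the three models, with $r$ as specified, put $Q=P_{\theta_*}$ and $\sigma^2=a'\mathcal I^{-1}a$. Among intervals valid along all sequences satisfying Assumptions 1 and 3, the smallest length achievable at $Q$ is

$$
\frac{2z_{1-\alpha/2}\,\sigma}{\sqrt{\gamma_r}} .
$$

The value is unchanged if validity is required only when every observation also satisfies the conditional DR, QR or ER restriction at the given index.

DR and QR thus retain half of the sample, and least squares with four moments retains one third. Since $\gamma_r\to0$ as $r\downarrow2$, an ER interval that is valid for every $r>2$ achieves no finite length on the $\sqrt N$ scale.

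## 5 Conclusion

The cost of cluster robustness at i.i.d. data can be computed exactly. For bounded scores and local alternatives, it is zero up to an explicit multiple of $\sqrt N$, and is given in general by the envelope of Theorem 3.1. On YTT's Zipf array, the squared length of the SACR interval can be reduced by a factor of order $\log G$ without lengthening it in any sample. At the likelihood benchmarks of Section 4, no valid equal-tailed interval improves on the resulting constant. Exact bounds at dependent benchmarks, and for uniform bands, are not established here.

---

# Supplementary Appendix

Section S.1 proves the envelope results, Section S.2 the Zipf results, and Section S.3 the model-specific result. Two standard facts are used throughout.

First, suppose $\log(dP_n/dQ_n)\rightsquigarrow N(-v^2/2,v^2)$ under $Q_n$. If tests $\varphi_n$ satisfy $\limsup P_n\varphi_n\le\alpha'\in(0,1)$, then

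$$
\limsup Q_n\varphi_n\le\Phi(z_{\alpha'}+v).\tag{S.1}
$$

This is the asymptotic Neyman–Pearson bound. It follows by taking limits in $Q_n\varphi_n\le cP_n\varphi_n+Q_n(1-c\,dP_n/dQ_n)_+$ and minimising over $c>0$.

Second, if $Qf=0$ and $-t\le f\le\eta$, then $Q[(f+t)(\eta-f)]\ge0$ gives

$$
Qf^2\le t\eta .\tag{S.2}
$$

## S.1 Proofs for the Power Envelope

**Lemma S.1 (Least favourable laws).** Under Assumption 2, take any $t_1,\dots,t_G>0$, and put $\Lambda=\sum_g\pi_{t_g}$ and $v^2=\sum_gN_gQf_{t_g}^2$. Then $\Pi^*\le\mathcal B(\Lambda,v)+o(1)$ as $\eta\to0$, uniformly in all other quantities.

*Proof.* The function $\mathcal B$ is continuous on $[0,\infty]^2$. It therefore suffices to consider sequences along which $\eta\to0$ and $(\Lambda,v)$ converges to a point where $\mathcal B<1$. That point is finite.

Write $f_g=f_{t_g}$, $\pi_g=\pi_{t_g}$ and $dQ_g=\{1-f_g/(1-\pi_g)\}\,dQ$. By Assumption 2(c), $P_{t_g}=(1-\pi_g)Q_g+\pi_gR_g$ for some law $R_g$. Give cluster $g$ the law

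$$
(1-\pi_g)Q_g^{\otimes N_g}+\pi_gR_g^{\otimes N_g}.
$$

Its marginals equal $P_{t_g}$, so the product over clusters is a null law. Under $\bigotimes_gQ_g^{\otimes N_g}$, a test of size $\alpha$ consequently rejects with probability at most

$$
\alpha\prod_g(1-\pi_g)^{-1}\le\alpha e^{\Lambda/(1-\eta)} .
$$

The log-likelihood ratio of this law to $Q^{\otimes N}$ is $\sum_g\sum_{i\in\mathcal G_g}\log\{1-f_g(W_i)/(1-\pi_g)\}$. Under $Q^{\otimes N}$, its terms are independent and $O(\eta)$. Its mean is $-v^2/2+o(1)$ and its variance is $v^2+o(1)$. The Lindeberg theorem and (S.1) give the result. ∎

The next lemma supplies the test. For independent integrable $X_1,\dots,X_G$ and an independent $\zeta\sim N(0,1)$, define the rejection event

$$
\mathcal R=\Big\{\max_g|X_g|\le\delta,\quad\Big|\sum_gX_g^2-s^2\Big|\le\delta,\quad\sum_gX_g+\sqrt{1-s^2}\,\zeta\ge-y\Big\}.
$$

**Lemma S.2 (Size and power).** As $\delta\to0$, the following hold uniformly over $G$, $s\in[0,1]$, and $(y,m,q)$ in a bounded set with $q\ge0$.

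(a) Uniformly over laws with $X_g\ge-q$, $\mathbb EX_g\le0$ and $\sum_g\mathbb EX_g\le-m$,

$$
\mathbb P[\mathcal R]\le\sup_{\lambda\ge0}e^{-\lambda}\Phi(y-m+q\lambda)+o(1).
$$

(b) If the $X_g$ are centred, $\sum_g\mathbb EX_g^2=s^2$ and $\sum_g\mathbb EX_g^4=o(\delta^4)$, then $\mathbb P[\mathcal R]=\Phi(y)+o(1)$.

*Proof.* Part (a). Let $A=\{\max_g|X_g|\le\delta\}$, $p_g=\mathbb P[|X_g|>\delta]$ and $\lambda=\sum_gp_g$. Then $\mathbb P[A]\le e^{-\lambda}$. Work along a subsequence on which all deterministic quantities below converge in $[-\infty,\infty]$. One may assume that $\mathbb P[A]>0$ and that $\lambda$ is bounded.

Given $A$, the $X_g$ are independent and bounded by $\delta$. Let $\mu_g$ be their conditional means. Since $X_g\ge-q$, one has $(1-p_g)\mu_g\le\mathbb EX_g+qp_g$. Together with $\mu_g\le\delta$, this gives

$$
\mu_g\le\mathbb EX_g+(q+\delta)p_g,\qquad \mu:=\sum_g\mu_g\le-m+(q+\delta)\lambda .\tag{S.3}
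$$

Let $S=\sum_g\mathbb E[X_g^2\mid A]$. The conditional variance of $\sum_gX_g^2$ is at most $\delta^2S$. Unless $S-s^2\to0$, the second requirement in $\mathcal R$ therefore fails with conditional probability tending to one. If $S-s^2\to0$ but $\mu\to-\infty$, the third requirement fails likewise.

In the remaining case $\mu$ is bounded. By (S.3) and $\mathbb EX_g\le0$,

$$
\sum_g\mu_g^2\le\delta\sum_g|\mu_g|\le\delta\{2(q+\delta)\lambda-\mu\}\to0 .
$$

The conditional variance of $\sum_gX_g$ is thus $s^2+o(1)$. By the Lindeberg theorem, $\sum_gX_g-\mu+\sqrt{1-s^2}\,\zeta$ is asymptotically standard normal given $A$. Hence $\mathbb P[\mathcal R]\le e^{-\lambda}\Phi(y+\mu)+o(1)$, and (S.3) completes the proof.

Part (b). The first two requirements hold with probability tending to one, by Markov's and Chebyshev's inequalities. The central limit theorem gives the probability of the third. ∎

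### S.1.1 Proof of Theorem 3.1

The upper bound is Lemma S.1 with $t_g=\kappa/N_g$. It remains to construct a test.

***Step 1: Choose the cap.*** Let $M(z)=\Phi(z)/\phi(z)$, which is increasing, and let $C_\alpha=(1-\alpha)/\phi(z_\alpha)$. Fix $0<\rho\le1\le R$ such that

$$
\rho+1-\Phi(R-1+z_\alpha-C_\alpha)\le\epsilon/2 .
$$

Define

$$
\bar v(\kappa)=\sqrt{v(\kappa)^2+\rho^2},\qquad z(\kappa)=\Phi^{-1}\big(\min\{\alpha e^{\Lambda(\kappa)},\Phi(R)\}\big)\in[z_\alpha,R].
$$

The continuous map $\kappa\mapsto\min\{\bar v(\kappa),R\}\,M(z(\kappa))$ sends $J=[\rho M(z_\alpha),\,RM(R)]$ into itself. Let $\kappa$ be a fixed point, and suppress it from the notation. Set

$$
X_g=\frac1{\bar v}\sum_{i\in\mathcal G_g}f_{\kappa/N_g}(W_i),\qquad s=\frac v{\bar v},\qquad q=\frac\kappa{\bar v},\qquad\delta=\eta^{1/8}.
$$

Then $X_g\ge-q$. Moreover, $q\le M(z)$, with equality if $\bar v\le R$.

***Step 2: Control size.*** Put $\Lambda'=\log\{\Phi(z)/\alpha\}\le\Lambda$ and $m_0=\min\{\bar v,R\}-\rho$. Under any null law, Assumption 2(b) gives $\mathbb EX_g\le0$. Since $v^2/\bar v\ge\bar v-\rho$, it also gives

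$$
\sum_g\mathbb EX_g\le-\frac{v^2}{\bar v}-q\Lambda\le-m,\qquad m:=m_0+q\Lambda' .
$$

If $\bar v\le R$, take $y=m_0+z$. Log-concavity of $\Phi$ implies $\Phi(z+x)\le\Phi(z)e^{x/M(z)}$ for all real $x$. Hence, for every $\lambda\ge0$,

$$
e^{-\lambda}\Phi(y-m+q\lambda)=e^{-\lambda}\Phi\big(z+M(z)(\lambda-\Lambda')\big)\le\Phi(z)e^{-\Lambda'}=\alpha .
$$

If $\bar v>R$, take $y=m_0+z_\alpha-C_\alpha$. The same bound is immediate for $\lambda\ge\log(1/\alpha)$. For smaller $\lambda$,

$$
q(\lambda-\Lambda')\le M(z)\log\frac1{\Phi(z)}\le\frac{1-\Phi(z)}{\phi(z)}\le C_\alpha ,
$$

so $y-m+q\lambda\le z_\alpha$ and the bound holds again.

The quantities $y$, $m$ and $q$ are bounded in terms of $(\alpha,\epsilon)$. By Lemma S.2(a), the test that rejects on $\mathcal R$ has size at most $\alpha+o(1)$. Multiplying it by a factor $1-o(1)$ makes its size at most $\alpha$.

***Step 3: Compute power.*** Put $v_g^2=N_gQf_{\kappa/N_g}^2$. By (S.2), $v_g^2\le\kappa\eta$. Under $Q^{\otimes N}$, the $X_g$ are centred with total variance $s^2$, and

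$$
\sum_g\mathbb EX_g^4\le\frac{\sum_g(3v_g^4+\eta^2v_g^2)}{\bar v^4}\le\frac{3\kappa\eta+\eta^2}{\rho^2}=o(\delta^4).
$$

By Lemma S.2(b), the power is $\Phi(y)+o(1)$. If $\bar v\le R$, then

$$
\Phi(y)\ge\Phi(z+v)-\rho\ge\min\{\mathcal B(\Lambda,v),\Phi(R)\}-\rho .
$$

If $\bar v>R$, then $\Phi(y)\ge1-\epsilon/2$. In both cases $\Phi(y)\ge\mathcal B(\Lambda,v)-\epsilon/2$. All remainders are uniform given $(\alpha,\epsilon)$, so a sufficiently small $\eta_0$ gives the lower bound. ∎

### S.1.2 Proof of Proposition 3.1

Part (a). The function $c\mapsto Q(u-c)_+$ is continuous and, where positive, decreases strictly from infinity to zero. Hence $c_t$ is unique and continuous, and $c_t<\eta/2$.

Since $Qu=0$, one has $\pi_t=Q\max\{u,c_t\}=c_t+t$ and $f_t=\max\{u,c_t\}-\pi_t$. These identities give Assumption 2(a) and (d). They also give (c), because

$$
1-\pi_t-f_t=1-\max\{u,c_t\}\le1-u .
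$$

Finally, $u=f_t+\pi_t-(c_t-u)_+$, and $f_t=-t$ wherever $u<c_t$. Therefore $Pf_t=-Q(uf_t)=-Qf_t^2-t\pi_t$, which is (b).

Part (b). Let $\mathcal K$ be the convex hull of the range of $-\xi$. It is compact and contains $0=Q(-\xi)$. The set onto which $d$ is projected is $t\mathcal K^\circ$, where $\mathcal K^\circ$ is the polar of $\mathcal K$.

For $\lambda\in\mathcal K^\circ$, (S.2) gives $\|\lambda\|^2=Q(\lambda'\xi)^2\le B\|\lambda\|$. Thus $\|\lambda_t\|\le tB$. Because $0\in t\mathcal K^\circ$, both $\|\lambda_t\|$ and $\|d-\lambda_t\|$ are at most $\|d\|$, and $\pi_t\ge0$. This proves Assumption 2(a). Condition (d) holds because $\lambda_t/t$ is the projection of $d/t$ on $\mathcal K^\circ$.

A law $P$ belongs to $\mathcal P$ exactly when $P\xi=-d$. In that case $Pf_t=-\lambda_t'd=-\|\lambda_t\|^2-t\pi_t$, which is (b).

The projection inequality gives $\lambda'(d-\lambda_t)\le\pi_t$ for all $\lambda\in\mathcal K^\circ$. If $\pi_t>0$, the bipolar theorem yields $d-\lambda_t\in\pi_t\mathcal K$. If $\pi_t=0$, then $d=\lambda_t$, because $\mathcal K^\circ$ contains a ball about zero. In either case, some finitely supported measure $\nu$ of mass $\pi_t$ has $\nu\xi=\lambda_t-d$. The law

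$$
dP_t=(1-\pi_t-f_t)\,dQ+d\nu
$$

satisfies $P_t\xi=-\lambda_t+\nu\xi=-d$. This proves (c). ∎

### S.1.3 Proof of Theorem 3.2

Here $\eta=O(N^{-1/2})$. Let $b_G$ be the supremum in (3.1), so that $b_G\ge1/B$ by (S.2). For $t\ge b_G\|d\|$, one has $\lambda_t=d$ and $\pi_t=0$. Taking every $t_g$ this large in Lemma S.1 gives $\limsup\Pi^*\le\Phi(z_\alpha+h)$. Write $M_\alpha=\alpha/\phi(z_\alpha)=bx^*$.

***Step 1: Sufficiency in part (a).*** Fix $x>x^*$, and retain only the clusters with $N_g\le x\sqrt N$. For these, put

$$
X_g=\frac1{\sqrt N\|d\|}\sum_{i\in\mathcal G_g}d'\xi(W_i)\ \ge\ -xb_G .
$$

Under the null, $\mathbb EX_g=-N_g\|d\|/\sqrt N$, and these means sum to $-h+o(1)$. Under $Q^{\otimes N}$, the total variance is $s^2=\vartheta_G(x)\to1$, and $\sum_g\mathbb EX_g^4=O(N^{-1/2})$.

Apply Lemma S.2 with $y=z_\alpha+h$ and $\delta=N^{-1/16}$. The power tends to $\Phi(z_\alpha+h)$, and the size is at most

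$$
\sup_{\lambda\ge0}e^{-\lambda}\Phi(z_\alpha+xb\lambda)+o(1).
$$

The supremum is continuous in $x$ and, by log-concavity, equals $\alpha$ at $x=x^*$. Rescale the test to have size at most $\alpha$, and let $x\downarrow x^*$.

***Step 2: Necessity in part (a).*** Suppose the condition fails. Then, for some $\epsilon>0$ and along a subsequence, the clusters with $N_g>(1+\epsilon)^2x^*\sqrt N$ hold at least $\epsilon N$ observations. Call these clusters large, and put $\kappa=(1+\epsilon)hM_\alpha$.

For a large cluster, $t=\kappa/N_g\le(1+o(1))b_G\|d\|/(1+\epsilon)$. Evaluating $(\lambda_t-d)'\xi$ where $d'\xi=-b_G\|d\|$ gives

$$
B\|d-\lambda_t\|\ge b_G\|d\|-t .
$$

Consequently, $\sum_{\text{large}}N_g\|d-\lambda_{\kappa/N_g}\|^2\ge c_0$ eventually, for some $c_0>0$.

In Lemma S.1, use $t_g=\kappa/N_g$ on a set $\mathcal S$ of large clusters, and $t_g\ge b_G\|d\|$ elsewhere. The identity $\|d\|^2=\|\lambda_t\|^2+2t\pi_t+\|d-\lambda_t\|^2$ yields

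$$
v^2=N\|d\|^2-2\kappa\Lambda-\sum_{g\in\mathcal S}N_g\|d-\lambda_{t_g}\|^2 .
$$

Fix a small $\Lambda_0>0$. Add large clusters to $\mathcal S$ until $\Lambda\ge\Lambda_0$ or none remains. Each contributes at most $\eta$, so $\Lambda\le\Lambda_0+o(1)$. In the first case, $v\le h-(1+\epsilon)M_\alpha\Lambda_0+o(1)$. In the second, $v^2\le h^2-c_0+o(1)$. Meanwhile,

$$
\Phi^{-1}(\alpha e^{\Lambda_0})=z_\alpha+M_\alpha\Lambda_0+O(\Lambda_0^2).
$$

For small enough $\Lambda_0$, both cases give $\limsup\mathcal B(\Lambda,v)<\Phi(z_\alpha+h)$ along the subsequence.

***Step 3: Part (b).*** For $x'>x>0$,

$$
\frac{\#\{g:N_g>x\sqrt N\}}{\sqrt N}\le\frac{\vartheta_G(x')-\vartheta_G(x)}x+\frac1{x'} .
$$

The left side therefore tends to zero. Let $\kappa$ range over a compact subset of $(0,\infty)$. For small enough $x$, every cluster with $N_g\le x\sqrt N$ has $\lambda_{\kappa/N_g}=d$ and $\pi_{\kappa/N_g}=0$.

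Each of the other $o(\sqrt N)$ clusters contributes at most $\eta$ to $\Lambda(\kappa)$ and, by (S.2), at most $\kappa\eta$ to $v(\kappa)^2$. Thus $\Lambda(\kappa)\to0$ and $v(\kappa)^2\to\vartheta h^2$, uniformly on compact sets. Theorem 3.1 gives the result. ∎

## S.2 Proofs for the Zipf Array

The sizes (3.2) satisfy $N_g\le3G/g$. Comparison with integrals gives, for $1\le k\le G$ and fixed $j\ge2$,

$$
\#\{g:N_g>k\}\le\frac{3G}k,\qquad\sum_{g:N_g\le k}N_g=G\log k+O(G),\qquad\sum_g\min\{N_g,k\}^j\le CGk^{j-1}.\tag{S.4}
$$

### S.2.1 Proof of Theorem 3.3

Fix $\gamma\in(1/2,1)$ and $h>\ell/2$. Let $\theta_o$ be either of

$$
\theta_\pm=\theta_*\pm\frac{h\,\mathcal I^{-1}a}{\sigma^2\sqrt N}.
$$

Call a cluster small if $N_g\le G^\gamma$, and large otherwise. By (S.4), the small clusters hold $n\sim\gamma N$ observations.

***Step 1: Hide the change in the large clusters.*** Let $p$ be the density, with respect to $Q$, of the absolutely continuous part of $P_{\theta_o}$. Put $\pi=G^{-1/2}$, so that $\sqrt N\pi\to\infty$. Differentiability in quadratic mean makes $N(1-\sqrt p)^2$ uniformly integrable under $Q$. Therefore

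$$
Q\Big(\sqrt{\min\{p,1-\pi\}}-\sqrt{1-\pi}\Big)^2\le Q\big[(1-\sqrt p)^2\,1\{p<1-\pi\}\big]=o(1/N).
$$

Write $\min\{p,1-\pi\}\,dQ=(1-\pi')\,dQ'$, where $Q'$ is a probability law. The display implies that $\pi\le\pi'\le2\pi$ eventually. It also implies that the squared Hellinger distance between $Q'$ and $Q$ is $o(1/N)$. By construction, $P_{\theta_o}=(1-\pi')Q'+\pi'R$ for some law $R$.

Draw the small clusters i.i.d. from $P_{\theta_o}$. Give each large cluster the law $(1-\pi')Q'^{\otimes N_g}+\pi'R^{\otimes N_g}$. Every observation then has law $P_{\theta_o}$. The probability that any cluster uses $R$ is at most $6G^{1/2-\gamma}\to0$. The joint law is consequently within $o(1)$, in total variation, of

$$
P_{\theta_o}^{\otimes n}\otimes Q^{\otimes(N-n)} .\tag{S.5}
$$

***Step 2: Bound the length.*** By local asymptotic normality (van der Vaart, 1998, Theorem 7.2), the log-likelihood ratio of (S.5) to $Q^{\otimes N}$ converges to $N(-v^2/2,v^2)$, where $v=h\sqrt\gamma/\sigma$.

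Validity and (S.1) show that each of the events $\{L>a'\theta_-\}$ and $\{U<a'\theta_+\}$ has $Q^{\otimes N}$-probability at most $\Phi(v-z_{1-\alpha/2})+o(1)$. Since $\sqrt N\,a'(\theta_+-\theta_-)=2h>\ell$, their union has probability tending to one. Hence $v\ge z_{1-\alpha/2}$. Letting $h\downarrow\ell/2$ gives

$$
\ell\ge2z_{1-\alpha/2}\,\sigma/\sqrt\gamma .\tag{S.6}
$$

Finally, let $\gamma\downarrow1/2$. ∎

### S.2.2 Proof of Theorem 3.4

Part (a) holds because $\omega=1$ whenever $\widetilde s\ge\widehat s$.

The remaining parts use Lemma 8 of Chernozhukov, Chetverikov and Kato (2015). For independent vectors $(Z_{gj})_{j\le m}$ with $m\ge2$, it states that

$$
\mathbb E\max_j\Big|\sum_g(Z_{gj}-\mathbb EZ_{gj})\Big|\le C\Big\{\Big(\log m\cdot\max_j\sum_g\mathbb EZ_{gj}^2\Big)^{1/2}+\big\|\max_{g,j}|Z_{gj}|\big\|_2\log m\Big\}.\tag{S.7}
$$

***Step 1: Control the empirical remainder.*** Let $k\in\{1,K\}$, and let $\bar F_g$ be the cluster average of the $F_i$. For finite $r$, one has $1+\gamma_r(r-1)=r/2$. Minkowski's inequality and (S.4) then give

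$$
\Big(\sum_g\mathbb E(w_{gk}\bar F_g)^r\Big)^{1/r}\le C(Gk^{r-1})^{1/r}\le C\sqrt G/\log^2G .\tag{S.8}
$$

For $r=\infty$, the last bound holds almost surely for $\max_gw_{gk}\bar F_g$. In both cases, the vectors $w_{gk}\bar\psi_g(\theta_o)/\sqrt G$ satisfy the Lindeberg condition.

Put $R_k(\theta)=\Psi_k(\theta)-\mathbb E\Psi_k(\theta)-\Psi_k(\theta_o)$. For $1/G\le u\le1/C$, cover the ball of radius $u$ about $\theta_o$ by polynomially many cells of radius $G^{-6}$.

Apply (S.7) to the weighted score increments from $\theta_o$ to the cell centres, and to the weighted oscillations within cells. By Assumption 3(b), Jensen's inequality and (S.4), the summed second moments are at most $CGku$. The expected oscillations sum to at most $Cn_kG^{-3}=o(1)$. Hence

$$
\mathbb E\sup_{\|\theta-\theta_o\|\le u}\|R_k(\theta)\|\le C\big\{\sqrt{Gku\log G}+\sqrt G/\log G\big\}.\tag{S.9}
$$

***Step 2: Linearise both estimators.*** Assumption 3(c) gives

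$$
\Psi_k(\theta)=\Psi_k(\theta_o)+n_kH_k(\theta-\theta_o)+O(n_k\|\theta-\theta_o\|^2)+R_k(\theta).\tag{S.10}
$$

Take $k=1$. Assumption 3(d) and (S.9), with $u$ constant, imply $\|\widehat\theta-\theta_o\|=O_p(\sqrt{\log G/G})$. A second application, with $u=G^{-1/4}$, yields

$$
G(\widehat\theta-\theta_o)=-H_1^{-1}\Psi_1(\theta_o)+o_p(\sqrt G).
$$

In particular, $\widehat\theta-\theta_o=O_p(G^{-1/2})$.

Eventually $K\le\sqrt G/\log^4G$. Equations (S.9) and (S.10), with $u=2G^{-1/8}$, therefore give $\widehat H_k-H_k=O_p(G^{-1/8})$ for both values of $k$. With $u$ of order $G^{-1/2}$, they give $R_K(\widehat\theta)=o_p(\sqrt G)$. Since $n_KG^{-5/8}=o(\sqrt G)$,

$$
n_K\,a'(\widetilde\theta-\theta_o)=-\widehat c_K'\Psi_K(\theta_o)+o_p(\sqrt G).\tag{S.11}
$$

***Step 3: Studentise.*** Put $S_k=\mathbb V[\Psi_k(\theta_o)]$ and $c_k=(H_k^{-1})'a$. By Assumption 3(b),

$$
\sum_gw_{gk}^2\|\bar\psi_g(\widehat\theta)-\bar\psi_g(\theta_o)\|^2=O_p(k\sqrt G)=o_p(G).
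$$

Combine this with the weak law for squares of a Lindeberg array. For every bounded deterministic sequence $c$,

$$
c'\widehat S_kc-c'S_kc=o_p(c'S_kc+G).
$$

The eigenvalue bound in Assumption 3(d) now gives $G\widehat s/(c_1'S_1c_1)^{1/2}\xrightarrow{p}1$. Next, define

$$
\varsigma^2=c_K'S_Kc_K+(G+\operatorname{tr}S_K/\log G)\|c_K\|^2 .
$$

The quadratic form defining $\widetilde s$ has condition number at most $1+\log G$. Also, $\widehat c_K-c_K=O_p(G^{-1/8})$, and $\|c_K\|$ is bounded away from zero. Thus $n_K\widetilde s/\varsigma\xrightarrow{p}1$. Moreover,

$$
(\widehat c_K-c_K)'\Psi_K(\theta_o)=O_p\big(G^{-1/8}\sqrt{\operatorname{tr}S_K}\big)=o_p(\varsigma).
$$

Let $\widehat T=a'(\widehat\theta-\theta_o)/\widehat s$ and $\widetilde T=a'(\widetilde\theta-\theta_o)/\widetilde s$. By Step 2, each equals $o_p(1)$ plus a sum of centred functions of single clusters. Each sum satisfies the Lindeberg condition and has variance at most one.

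***Step 4: Combine the estimators.*** With $x=\widetilde s/\widehat s$,

$$
\frac{a'(\theta^\dagger-\theta_o)}{s^\dagger}=\chi(x)\widehat T+\{1-\chi(x)\}\widetilde T,\qquad
\chi(x)=\begin{cases}x/(1+x-x^2),&x\le1,\\1,&x>1.\end{cases}
$$

The function $\chi:[0,\infty]\to[0,1]$ is continuous. By Step 3, every subsequence has a further subsequence along which $\chi(x)$ converges in probability to a constant. A convex combination of the two Lindeberg sums has variance at most one. Every subsequential limit of the displayed statistic is therefore centred normal with variance at most one. This proves part (b).

Under i.i.d. sampling, $H_k=H$ and $S_k=\Omega\sum_gw_{gk}^2/N_g$. By (S.4), both $n_K$ and $\sum_gw_{gK}^2/N_g$ are asymptotic to $\gamma_rN$. Also, $G+\operatorname{tr}S_K/\log G=o(N)$. Hence

$$
N\widetilde s^{\,2}\xrightarrow{p}a'H^{-1}\Omega(H^{-1})'a/\gamma_r .
$$

Since $\widehat s^{\,2}$ has exact order $1/G$, one has $N\widehat s^{\,2}\xrightarrow{p}\infty$ and $x\xrightarrow{p}0$. Thus $s^\dagger/\widetilde s\xrightarrow{p}1$, which proves part (c). ∎

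## S.3 Proof of Proposition 4.1

All three families are differentiable in quadratic mean, with likelihood score $\psi$. At $Q$, therefore, $\Omega=-H=\mathcal I$.

***Step 1: Construct the lower-bound sequences.*** For DR and QR, use the sequences from Section S.2.1. Their marginals are $P_{\theta_o}$, so the conditional restrictions hold.

For ER, fix $\gamma\in(\gamma_r,1)$. Take $\theta_o=\theta_\pm$ as in Section S.2.1, and put $\pi=G^{-r/(2r-2)}$. The function

$$
q(m)=\mathbb E\big[(\varepsilon-m)\,|\tau-1\{\varepsilon<m\}|\big]
$$

vanishes at zero and has slope between $-1$ and $-\min\{\tau,1-\tau\}$. For $m=x'(\theta_o-\theta_*)$, the equation

$$
(1-\pi)q(m)+\pi q\big(m-\Delta(x)\big)=0
$$

therefore has a unique solution, and $|\Delta(x)|\le C/(\pi\sqrt N)$.

Draw clusters with $N_g\le G^\gamma$ i.i.d. from $P_{\theta_o}$. Draw each other cluster i.i.d. from $Q$ and then, with probability $\pi$, add $\Delta(X_i)$ to every outcome in it. Every observation has conditional $\tau$-expectile $X_i'\theta_o$. The $r$th moments remain bounded, because

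$$
\pi\sup_x|\Delta(x)|^r\le C(G/N)^{r/2}\to0 .
$$

The probability of any shift is at most $3G^{1-\gamma}\pi=3G^{\gamma_r-\gamma}\to0$. The joint law is thus within $o(1)$ of (S.5) in total variation.

***Step 2: Verify Assumption 3.*** The following checks apply to these sequences and to i.i.d. sampling from $Q$.

Condition (a) holds because the DR and QR scores are bounded and the ER score has bounded $r$th moments. For (b), the DR and ER scores are Lipschitz in $\theta$, while QR has a bounded conditional density.

The expansion in (c) follows for DR from smoothness of the logistic link, and for QR from its Lipschitz error density. For ER, it follows from boundedness of the conditional density, which is a mixture of translates of the error density. In each model, the matrices $-D_g$ are symmetric and uniformly positive definite. Their weighted averages are therefore uniformly invertible.

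About half of the clusters consist of two independent draws from $P_{\theta_o}$. This gives the eigenvalue bound in (d). The SACR estimator minimises a convex criterion with subgradient $-\Psi_1$. By (S.9) and (S.10), which do not use (d), $(\theta-\theta_o)'\Psi_1(\theta)<0$ on any sufficiently small fixed sphere about $\theta_o$, with probability tending to one. All minimisers then lie inside that sphere, which proves consistency.

For DR and ER, these minimisers are exact roots. For QR, let $p=\dim\theta$. Any $p+1$ observations from distinct clusters are independent and have conditional densities. Almost surely, they do not lie on one regression hyperplane. At most $p$ clusters therefore contain a zero residual, and the subgradient condition gives $\Psi_1(\widehat\theta)=O(1)$. This completes (d).

***Step 3: Conclude.*** Any interval considered in the proposition is valid along the sequences of Step 1. The derivation of (S.6) uses only that validity and the approximation (S.5). It therefore applies for every $\gamma\in(\gamma_r,1)$, and letting $\gamma\downarrow\gamma_r$ gives the lower bound. Theorem 3.4 attains it, since $a'H^{-1}\Omega(H^{-1})'a=\sigma^2$. ∎
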